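# The Complexity of Bilevel Coreset Selection: A Sampling-Free Algorithm and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset is a small subset of a dataset on which a model can be trained almost as well as on all the data. Hao, Ji and Liu select coresets for continual learning by solving a bilevel problem over the weights of $n$ samples, with a smoothed top-$K$ regularizer of strength $\lambda$. Their method reaches an $\epsilon$-stationary point with $O(\epsilon^{-4})$ Gaussian samples. For general bilevel problems with condition number $\kappa$, the best known bound on the number of gradients and Hessian-vector products is $\tilde O(\kappa^{7/2}\epsilon^{-2})$.

We show that coreset selection admits a smaller bound. Its upper-level loss is the sum of its lower-level losses, and this forces the curvature of the objective to be small wherever descent is slow. With no additional assumption, we obtain a deterministic algorithm that uses no Gaussian samples and whose oracle complexity has leading term

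$$O\big(\sqrt n\,\lambda^{3/2}\kappa^{5/2}\epsilon^{-2}\big).$$

We also prove that, for finding a stationary point no worse than a given starting point, this term is optimal in $n$, $\lambda$, $\kappa$ and $\epsilon$ up to logarithmic factors. The lower bound holds for randomized algorithms that see all derivatives of all sample losses.

## 1 Introduction

Rehearsal-based continual learning keeps a few examples from past tasks in a buffer and replays them to limit forgetting. Choosing these examples is naturally a bilevel problem [2]. The lower level trains a model on weighted data, and the upper level evaluates that model on all the data. The BCSR formulation of Hao, Ji and Liu [1] places the weights on the simplex and rewards concentration on $K$ samples. Their Theorem 1 and Corollary 1 give $O(\epsilon^{-2})$ iterations, each with $O(\epsilon^{-2})$ Gaussian samples. The stepsize must shrink with the smoothing radius $\delta$, and the condition number is treated as a constant.

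Two challenges remain. First, the dependence on $\kappa$ is large. The general theory takes $\kappa^3\epsilon^{-2}$ outer steps and pays $\tilde O(\sqrt\kappa)$ for each [8]. Second, the problem is so structured that known lower bounds do not apply. In fact, the uniform weights are always exactly stationary for the smoothed objective (Section 3), so a meaningful guarantee must also control the objective value.

Our contributions are as follows.

- We show that the adjoint vector of BCSR is controlled by the current rate of descent. With the other constants normalized, this lowers the effective smoothness from $\kappa^3$ to $\sqrt{n\lambda}\,\kappa^{5/2}$.
- We give a deterministic descent method whose leading cost is this effective smoothness times $D\epsilon^{-2}$, where $D$ is the initial gap (Theorem 1). This term has no inner-loop factor and no logarithm. The oracle complexity does not depend on $\delta$, and $\delta=0$ is allowed. For fixed $n$ and $\lambda$ it is $O(\kappa^{5/2}\epsilon^{-2})+\tilde O(\kappa^{11/4}\epsilon^{-3/2})$.
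- We construct BCSR instances that match the leading term up to logarithmic factors (Theorem 2).

## 2 Related Work

**Coreset selection.** Bilevel formulations appear in [2, 3, 1], and the dynamics of bilevel reweighting are studied in [4]. The smoothed top-$K$ function comes from [20]. We linearize this concave term at each step, as in difference-of-convex methods for sparse optimization [15].

**Bilevel optimization.** Nonasymptotic rates for implicit differentiation were established in [5, 6]. For the single-loop scheme underlying [1], a recent analysis gives $\tilde O(\kappa^5\epsilon^{-2})$ in the unconstrained deterministic case [7]. The best general upper bound we know is $\tilde O(\kappa^{7/2}\epsilon^{-2})$ [8]; see also [9] for finite sums. Chen, Ji and Zhang [8] prove a lower bound $\Omega(\kappa^{5/2}\epsilon^{-2})$. Their instances have a separate upper-level function and an upper-level dimension polynomial in $1/\epsilon$, so they are not BCSR instances.

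**Error correction and lazy updates.** Our hypergradient estimate has an error that is a product of two errors. This is the adjoint correction of Pierce and Giles [10], and related corrected hypergradients appear in [11, 12]. Refreshing an expensive matrix only occasionally follows the lazy Hessian method [13]. Letting curvature grow with the gradient resembles relaxed smoothness [14], although here that relation is derived rather than assumed.

**Lower bounds.** We use the randomized zero-chain argument of Carmon et al. [16]. For single-level problems, the rate $\epsilon^{-2}$ is already known to be optimal in constant dimension [17, 18]. Our contribution is hardness within the BCSR class, with the sharp dependence on $n$, $\lambda$ and $\kappa$. On bounded domains of fixed dimension $n$, grid-based methods lower the exponent of $1/\epsilon$ by order $1/n$ [19]. Accordingly, our lower bound takes $n$ at least polylogarithmic.

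## 3 The Bilevel Formulation and Its Structure

Let $\Delta\subset\mathbb R^n$ be the probability simplex, $u=\mathbf 1/n$, $1\le K<n$ and $\ell=\sum_i\ell_i$. The problem of [1] is

$$\min_{w\in\Delta}\ \phi(w)=F(w)-\lambda T(w),\qquad F(w)=\ell(\theta^*(w)),\qquad \theta^*(w)=\arg\min_\theta\sum_{i=1}^n w_i\ell_i(\theta).\tag{1}$$

Here $T(w)=\mathbb E\,\mathrm{top}_K(w+\delta z)$, where $\mathrm{top}_K$ sums the $K$ largest entries and $z\sim\mathcal N(0,I_n)$, as in [20]. Adding one common Gaussian to all coordinates would give the case $\delta=0$.

The function $T$ is convex. Its gradient $p(w)$ lists the probabilities that each coordinate of $w+\delta z$ is among the $K$ largest. For $\delta=0$, we let $p(w)$ be the indicator of a top-$K$ set, which is a subgradient. In both cases we write $\nabla\phi=\nabla F-\lambda p$. As in [1], stationarity is measured by

$$\mathcal G_\beta(w)=\beta^{-1}\big(w-\mathcal P_\Delta(w-\beta\nabla\phi(w))\big).$$

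We use the constants of [1]: strong convexity $\mu$, smoothness $L$, second-order smoothness $\rho$, gradient bound $M$, and $\kappa=L/\mu$. The assumptions are stated in Appendix D and imply $n\le\kappa$.

Put $G(\theta)=[\nabla\ell_1(\theta),\dots,\nabla\ell_n(\theta)]$ and $H(\theta,w)=\sum_iw_i\nabla^2\ell_i(\theta)$. Write $G_w,H_w$ for their values at $\theta^*(w)$. The Jacobian of $\theta^*$, the adjoint vector and the hypergradient are

$$S(w)=-H_w^{-1}G_w,\qquad v(w)=H_w^{-1}\nabla\ell(\theta^*(w)),\qquad\nabla F(w)=-G_w^\top v(w).$$

An *oracle call* returns one of $G(\theta)w$, $G(\theta)^\top y$ or $H(\theta,w)y$, for chosen $\theta$, $y$ and $w\in\Delta$. These are the backpropagations used in [1].

Since $G_ww=0$ and $G_wu=\nabla\ell(\theta^*(w))/n$, we have the identity

$$\langle\nabla F(w),w-u\rangle=\frac1n v(w)^\top H_wv(w)\ \ge\ \frac\mu n\|v(w)\|^2.\tag{2}$$

Moving toward $u$ increases the regularization term at rate at most $\lambda$. So wherever descent is slow, $\|v\|$ is at most of order $\sqrt{n\lambda/\mu}$. The general theory uses the bound $M/\mu$ instead.

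**Discussion and comparison with prior work.** For $\delta>0$ we have $v(u)=0$ and $p(u)=(K/n)\mathbf 1$, so $\mathcal G_\beta(u)=0$. Thus the uniform vector, at which the algorithm of [1] starts, is already stationary. We therefore study the following task:

$$\text{given }w_0\in\Delta,\text{ find }w\in\Delta\text{ with }\|\mathcal G_\beta(w)\|\le\epsilon\text{ and }\phi(w)\le\phi(w_0).\tag{3}$$

The case of interest is $\phi(w_0)<\phi(u)$, in which $u$ is not a solution.

## 4 Algorithm Design

For every vector $y$,

$$\nabla F(w)=-G_w^\top y+S(w)^\top e(w,y),\qquad e(w,y):=\nabla\ell(\theta^*(w))-H_wy.\tag{4}$$

If $y$ is close to $v(w)$, then $e(w,y)$ is small and an old Jacobian suffices in (4). Algorithm 1 refreshes the Jacobian, the adjoint and the hypergradient on three separate distance scales. Its parameters are

$$V=\min\Big\{\frac M\mu,\sqrt{\frac{n(\lambda+\epsilon)}\mu}\Big\},\qquad A=L+\rho V,\qquad L_S=\frac{3\rho\kappa^2}\mu,\qquad r=\sqrt{\frac{\epsilon}{240\,n\kappa AL_S}}.$$

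**Algorithm 1.** Input: $w_0,\epsilon,\beta$. For $j=0,1,\dots$:

1. If $j=0$ or $\|w_j-w^S\|>nr$, set $w^S=w_j$ and compute $\hat S$ with $\|\hat S-S(w_j)\|\le\min\{\kappa,L_Snr\}$.
2. If line 1 was executed or $\|w_j-w^v\|>\hat r$, set $w^v=w_j$ and compute $\hat v$ with $\|\hat v-v(w_j)\|\le Ar/\mu$. Then set
$$\hat A=A+\rho\|\hat v\|,\qquad\hat r=rA/\hat A,\qquad\hat h=\epsilon/(192\kappa^2\hat A),$$
and compute $\hat\theta$ with $\|\hat\theta-\theta^*(w_j)\|\le L_Snr\hat r$.
3. If line 2 was executed or $\|w_j-w^F\|>\hat h$, set $w^F=w_j$, $\tilde\theta=\hat\theta+\hat S(w_j-w^v)$ and
$$\hat f=-G(\tilde\theta)^\top\hat v+\hat S^\top\big(\nabla\ell(\tilde\theta)-H(\tilde\theta,w_j)\hat v\big).$$
4. Compute $\hat p$ with $\lambda\|\hat p-p(w_j)\|\le\epsilon/8$. Set $g_j=\hat f-\lambda\hat p$ and $d_j=\mathcal P_\Delta(w_j-\beta g_j)-w_j$.
5. If $\|d_j\|\le\beta\epsilon/2$, return $w_j$. Otherwise set $w_{j+1}=w_j+\min\{1,\hat h/\|d_j\|\}\,d_j$.

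Lines 1 and 2 use accelerated gradient descent. Line 3 costs three oracle calls. Line 4 uses one-dimensional quadrature (Proposition 2) and needs neither oracle calls nor random samples. Storing $\hat S$ takes $n$ parameter vectors.

## 5 Theoretical Analysis

The notation $\tilde O$ hides logarithms of $1/\epsilon$, of the problem constants other than $\delta$, and of the initial lower-level error.

**Theorem 1.** *Let Assumptions 1–3 of Appendix D hold. Let $\delta\ge0$, $\beta>0$, $0<\epsilon\le L^2/\rho$, $w_0\in\Delta$ and $D=\phi(w_0)-\min_\Delta\phi$. Then Algorithm 1 solves (3) using*

$$O\Big(\frac{\kappa^2AD}{\epsilon^2}\Big)+\tilde O\Big(\frac{\kappa^2D}{\epsilon^{3/2}}\sqrt{\frac{n\rho A}\mu}+n\sqrt\kappa\Big)\tag{5}$$

*oracle calls and $O\big(1+(\kappa^2A+\beta^{-1})D\epsilon^{-2}\big)$ iterations.*

The guarantee is deterministic and holds for every $\beta$, including the stepsize used in [1]. With the problem constants fixed, the total work including arithmetic is $\tilde O(\epsilon^{-2})$, compared with $O(\epsilon^{-4})$ in [1]. The next statement makes the parameter dependence explicit.

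**Corollary 1.** *In the setting of Theorem 1, let $L=\rho=1$, $\epsilon\le\lambda\le1$, $n\lambda\kappa\ge1$ and $\phi(w_0)\le\phi(u)$. Then the number of oracle calls is*

$$O\big(n^{1/2}\lambda^{3/2}\kappa^{5/2}\epsilon^{-2}\big)+\tilde O\big(n^{3/4}\lambda^{5/4}\kappa^{11/4}\epsilon^{-3/2}\big).$$

*Up to logarithms, the first term dominates when $\epsilon\le\sqrt{\lambda/(n\kappa)}$.*

For a fixed batch size, the leading term improves on $\tilde O(\kappa^{7/2}\epsilon^{-2})$ by a factor $\kappa$. Since $n\le\kappa$, the whole bound is at most $O(\kappa^3\epsilon^{-2})+\tilde O(\kappa^{7/2}\epsilon^{-3/2})$ for every batch size.

We next show that the leading term is nearly optimal. We take $K=n/5$, the ratio used in the main experiments of [1].

**Theorem 2.** *There is an absolute constant $C$ with the following property. Put $B=C\lceil\log_2(\kappa/\epsilon)\rceil^4$, where $0<\epsilon<1<\kappa$. Suppose that $n=5K$ and*

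$$B\le n\le\frac\kappa B,\qquad\frac{B^4}{n\kappa}\le\lambda\le1,\qquad\epsilon\le\frac\lambda B,\qquad\delta=\frac1{nB},\qquad0<\beta\le\frac1{4\sqrt n\,\kappa^3}.$$

*Consider any randomized algorithm that receives, at each query point $\theta$, the values and all derivatives of all the $\ell_i$. Suppose it makes at most*

$$B^{-8}\,n^{1/2}\lambda^{3/2}\kappa^{5/2}\epsilon^{-2}$$

*queries. Then there is an instance satisfying Assumptions 1–3 with $L=\rho=1$, $\mu=1/\kappa$ and $M=\sqrt n$, and a start with $\phi(w_0)<\phi(u)$, on which the algorithm solves (3) with probability at most $1/4$.*

The range of $\beta$ contains every stepsize that Theorem 1 of [1] permits for these constants. In the range of Theorem 2, and for $\epsilon\le\sqrt{\lambda/(n\kappa)}$, the oracle complexity of (3) is therefore

$$\tilde\Theta\big(\sqrt n\,\lambda^{3/2}\kappa^{5/2}\epsilon^{-2}\big).$$

## 6 Conclusion

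We gave a sampling-free algorithm for bilevel coreset selection and showed that its leading oracle cost is optimal up to logarithms. The rate $\sqrt n\lambda^{3/2}\kappa^{5/2}\epsilon^{-2}$ reflects identity (2), which holds because both levels use the same losses. We have not shown that the $\epsilon^{-3/2}$ term is necessary, and we have not evaluated the method experimentally.

## References

[1] J. Hao, K. Ji, M. Liu. Bilevel coreset selection in continual learning: A new formulation and algorithm. NeurIPS, 2023.

[2] Z. Borsos, M. Mutný, A. Krause. Coresets via bilevel optimization for continual learning and streaming. NeurIPS, 2020.

[3] X. Zhou et al. Probabilistic bilevel coreset selection. ICML, 2022.

[4] A. Ivanova, P. Ablin. A challenge in reweighting data with bilevel optimization. arXiv:2310.17386.

[5] S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246.

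[6] K. Ji, J. Yang, Y. Liang. Bilevel optimization: Convergence analysis and enhanced design. ICML, 2021.

[7] Y. Zhou et al. Sharper analysis of single-loop methods for bilevel optimization. arXiv:2607.10263.

[8] L. Chen, K. Ji, J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, version of August 2026.

[9] Q. Zhou, S. Niu. Accelerating finite-sum bilevel optimization with fully first-order oracles. arXiv:2610.24538.

[10] N. Pierce, M. Giles. Adjoint recovery of superconvergent functionals from PDE approximations. SIAM Review, 2000.

[11] Z. Ye, G. Peyré, D. Cremers, P. Ablin. Enhancing hypergradients estimation: A study of preconditioning and reparameterization. arXiv:2402.16748.

[12] F. El Khoury, H. Zenati, N. Kallus, M. Arbel, A. Bibaut. Parametric rates for nonparametric conditional-moment bilevel optimization. arXiv:2605.21341.

[13] N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. ICML, 2023.

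[14] J. Zhang, T. He, S. Sra, A. Jadbabaie. Why gradient clipping accelerates training. ICLR, 2020.

[15] J. Gotoh, A. Takeda, K. Tono. DC formulations and algorithms for sparse optimization problems. Mathematical Programming, 2018.

[16] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[17] Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.

[18] Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.

[19] S. Bubeck, D. Mikulincer. How to trap a gradient flow. arXiv:2001.02968.

[20] C. Garcin, M. Servajean, A. Joly, J. Salmon. Stochastic smoothing of the top-K calibrated hinge loss for deep imbalanced classification. arXiv:2202.02193.

[21] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

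[22] L. N. Trefethen, J. A. C. Weideman. The exponentially convergent trapezoidal rule. SIAM Review, 2014.

## A Proof of Theorem 1

We use the Lipschitz estimates of Proposition 1 in Appendix D.

**Accuracy of the adjoint.** Let $w\in\Delta$ satisfy $\|w-w^v\|\le\hat r$. Line 2 and Proposition 1(b) give

$$\|e(w,\hat v)\|\le\kappa Ar+2\kappa\hat A\hat r=3\kappa Ar,\qquad\rho\|v(w)-\hat v\|\le\frac{3\rho\kappa r}\mu A\le A.\tag{6}$$

The last step uses $(3\rho\kappa r/\mu)^2=\rho\epsilon/(80nLA)\le1$. After line 3, these bounds apply to both $w_j$ and $w^F$.

**Accuracy of the hypergradient.** The points $w^v$ and $w^F$ lie within $nr$ of $w^S$. Hence $\|\hat S-S(w)\|\le2L_Snr$ on the segment joining them. Integrating $S$ along this segment gives $\|\tilde\theta-\theta^*(w^F)\|\le3L_Snr\hat r$.

Since $\|\hat S\|\le2\kappa$, replacing $\tilde\theta$ by $\theta^*(w^F)$ changes $\hat f$ by at most

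$$\big(\rho\|\hat v\|+2\kappa(L+\rho\|\hat v\|)\big)\cdot3L_Snr\hat r\le9\kappa AL_Snr^2.$$

Replacing $\hat S$ by $S(w^F)$ then changes it by at most $2L_Snr\cdot3\kappa Ar$, by (6). By (4), the result of both replacements is $\nabla F(w^F)$. Therefore

$$\|\hat f-\nabla F(w^F)\|\le15\kappa AL_Snr^2=\epsilon/16.$$

By (6), $L+\rho\|v(w^F)\|\le2\hat A$. Any $w\in\Delta$ within $\hat h$ of $w_j$ is within $2\hat h$ of $w^F$. For such $w$, Proposition 1(c) gives $\|\nabla F(w)-\nabla F(w^F)\|\le12\kappa^2\hat A\hat h=\epsilon/16$. Adding the error of line 4,

$$\|\nabla F(w)-\lambda p(w_j)-g_j\|\le\epsilon/4\qquad\text{for }w\in\Delta,\ \|w-w_j\|\le\hat h.\tag{7}$$

Projection is nonexpansive, so a returned point satisfies $\|\mathcal G_\beta(w_j)\|\le\epsilon/2+\epsilon/4$.

**Descent.** Suppose iteration $j$ does not return. Put $s_j=-\langle g_j,d_j\rangle/\|d_j\|$ and $t_j=\|w_{j+1}-w_j\|$. The projection satisfies

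$$\langle g_j+d_j/\beta,\ y-w_j-d_j\rangle\ge0\qquad\text{for all }y\in\Delta.\tag{8}$$

Taking $y=w_j$ gives $s_j\ge\|d_j\|/\beta>\epsilon/2$. Convexity of $T$ and (7) then yield

$$\phi(w_j)-\phi(w_{j+1})\ge(s_j-\epsilon/4)t_j\ge s_jt_j/2.\tag{9}$$

**The slope controls the curvature.** Every point of $\Delta$ is within distance $1$ of $u$, and $\|d_j\|\le\sqrt2$. Taking $y=u$ in (8) gives

$$\langle g_j,w_j-u\rangle\le\|d_j\|/\beta+s_j\|d_j\|\le3s_j.$$

Let $q=2s_j/\epsilon>1$. Using (2), (7) and $\langle p(w_j),w_j-u\rangle\le1$, we get

$$\frac\mu n\|v(w_j)\|^2\le3s_j+\frac\epsilon4+\lambda\le2q(\lambda+\epsilon).$$

Also $\|v(w_j)\|\le M/\mu$, so $\|v(w_j)\|\le2qV$. By (6), $\hat A\le2A+2q\rho V\le4qA$.

Write $\hat A_j$ for the value of $\hat A$ at iteration $j$. We have shown that $s_j\ge\epsilon\hat A_j/(8A)$. Summing (9) gives

$$\sum_jt_j\ \le\ \sum_j\frac{\hat A_j}{A}\,t_j\ \le\ \frac{16D}\epsilon.\tag{10}$$

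**Counting.** A distance test succeeds only after the iterates have travelled the corresponding distance since that line was last executed. The value $\hat A$ is constant between executions of line 2. By (10), the distance tests of lines 1, 2 and 3 therefore trigger at most

$$\frac{16D}{\epsilon nr},\qquad\frac{16D}{\epsilon r},\qquad\frac{3072\,\kappa^2AD}{\epsilon^2}$$

executions, respectively. Every other execution occurs at $j=0$ or is forced by the preceding line. Each step has $t_j=\hat h$ or $t_j>\beta\epsilon/2$, so (10) also gives the iteration bound.

Accelerated gradient descent finds the minimizer of a $\mu$-strongly convex, $L$-smooth function to within a fraction $\eta\le1/2$ of the initial distance in $O(\sqrt\kappa\log(\kappa/\eta))$ gradients [21, §2.2]. We use it first to approximate $\theta^*(w)$ by some $\theta$. We then use it to solve the linear systems with matrix $H(\theta,w)$: one for $v$, and $n$ for $S$.

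Using $\theta$ in place of $\theta^*(w)$ perturbs these solutions by at most $(L+\rho M/\mu)\|\theta-\theta^*(w)\|/\mu$ and $2\rho\kappa\|\theta-\theta^*(w)\|/\mu$, respectively. All tolerances are thus inverse polynomial in the parameters. Initial distances are bounded because $\theta^*$ is $\kappa$-Lipschitz, $\|v\|\le M/\mu$ and $\|S\|\le\kappa$.

Hence line 1 costs $\tilde O(n\sqrt\kappa)$ calls and line 2 costs $\tilde O(\sqrt\kappa)$. The total is

$$O(\kappa^2AD/\epsilon^2)+\tilde O\big(n\sqrt\kappa+\sqrt\kappa D/(\epsilon r)\big).$$

Substituting $r$ gives (5). ∎

## B Proof of Corollary 1

The point $\theta^*(u)$ minimizes $\ell$, so $F\ge F(u)$. Subadditivity gives $T(w)-T(u)\le\mathrm{top}_K(w-u)\le1$. Hence $D\le\phi(u)-\min\phi\le\lambda$. Moreover,

$$A\le1+\sqrt{2n\lambda\kappa}\le3\sqrt{n\lambda\kappa}.$$

Substitute both bounds in (5). The term $n\sqrt\kappa$ is absorbed because $n\le\kappa$ and $\epsilon\le\lambda\le1$. The ratio of the second term to the first is $(\epsilon^2n\kappa/\lambda)^{1/4}$, up to logarithms. ∎

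## C Proof of Theorem 2

We first build a function $h$ whose stationary points require finding a long sequence of hidden codes. We then embed $h$ in a face of the simplex, show that every solution of (3) reveals the last code, and bound what each query can reveal.

Put $\tau=\lceil\log_2(\kappa/\epsilon)\rceil$, so $B=C\tau^4$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute and independent of $C$. A term $o(1)$ tends to zero as $C\to\infty$, uniformly in all other parameters and in the codes. We take $C$ sufficiently large.

### C.1 Scales

Let $A_0=\sqrt{n\lambda\kappa}$, so that $B^2\le A_0\le\kappa$. Define

$$\sigma_j=2^j\frac{B^4\epsilon^2}{A_0\kappa^2},\qquad a_j=B\max\Big\{\frac{\sigma_j}{A_0},\sqrt{\frac{\sigma_j}{A_0\kappa^2}}\Big\}.$$

Let $m$ be the largest integer with $\sigma_m\le\lambda/B^3$. The hypotheses give $2\le m\le3\tau$ and

$$2^{m+1}>\lambda A_0\kappa^2/(B^7\epsilon^2).\tag{11}$$

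We have $a_j\le a_{j+1}\le2a_j$. For $0\le j\le m$, direct substitution gives

$$B\epsilon\le\frac{\sigma_j}{a_j}\le\frac{A_0}B,\qquad\frac{\sigma_j}{a_j^2}\le\frac{A_0\kappa^2}{B^2},\qquad\frac{n\kappa a_j^2}{\sigma_j}=B^2\max\Big\{\frac{\sigma_j}\lambda,\frac n{A_0\kappa}\Big\}\le\frac1B.\tag{12}$$

### C.2 A multiscale chain

Take a complete binary tree of height $m$. Number its $N=2^{m+1}-1$ nodes in post-order (left subtree, right subtree, node), so the root is $N$. Node $k$ has height $j(k)$ and, if internal, left and right children $k_-$ and $k_+$.

Let $x\in\mathbb R^P$ consist of $2(m+1)$ blocks of dimension $d=16(m+1)$, one for each height and side. Thus $P=O(\tau^2)$. Write $x_{[k]}$ for the block with the height and side of $k$, counting the root as a left node. Give the nodes independent uniform codes $q_k\in\{\pm d^{-1/2}\}^d$, and put

$$s_k(x)=\|x_{[k]}/a_{j(k)}-q_k\|^2.$$

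Fix smooth nonincreasing functions $\chi,\alpha,\omega:[0,\infty)\to[0,1]$ such that:

- $\chi=1$ on $[0,1/16]$, $0<\chi<1$ on $(1/16,1/8)$, and $\chi=0$ on $[1/8,\infty)$;
- $\alpha'<0$ on $[0,1/8]$, and $\alpha=0$ on $[1/4,\infty)$;
- $\omega'<0$ on $[0,4]$, and $\omega=0$ on $[5,\infty)$.

Write $\chi_k=\chi(s_k)$, and similarly $\alpha_k$ and $\omega_k$. Let $E_j=(2j+1)\sigma_j$. For a leaf set $f_k=\sigma_0\omega_k$. For a node of height $j\ge1$ set

$$f_k=(1-\chi_{k_-})f_{k_-}+\chi_{k_-}(E_{j-1}+f_{k_+})+\sigma_j(\alpha_{k_-}+\chi_{k_+}\omega_k).$$

Let $h=f_N$. To expand the recursion, define weights $\pi_N=1$, $\pi_{k_-}=\pi_k(1-\chi_{k_-})$ and $\pi_{k_+}=\pi_k\chi_{k_-}$. They sum to one at each height. Then $h=\sum_{j=0}^mh_j$, where

$$h_0=\sum_{j(k)=0}\pi_k\sigma_0\omega_k,\qquad h_j=\sum_{j(k)=j}\pi_k\big[E_{j-1}\chi_{k_-}+\sigma_j(\alpha_{k_-}+\chi_{k_+}\omega_k)\big]\quad(j\ge1).$$

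A superscript $(i)$ means that $\chi_k,\alpha_k,\omega_k$ are replaced by zero for all $k>i$. The resulting function depends only on the codes $q_1,\dots,q_i$.

**Lemma 1.**

(a) *For $0\le l\le3$, $\|\nabla^lh_j\|=O(\tau^{l+1}\sigma_j/a_j^l)$. The same holds for $h_j^{(i)}$.*

(b) *If $s_k(x)>1/4$ for all $k>i$, then $h_j=h_j^{(i+1)}$ near $x$ for every $j$.*

(c) *If a block of height $j$ has norm at least $a_j$, the outward radial derivative of $h$ in that block is nonpositive.*

(d) *Suppose every block of height $j$ has norm at most $a_j$, for all $j$, and $s_N(x)>1/16$. Then the gradient of $h$ in some block, of height $j$ say, has norm $\Omega(\sigma_j/a_j)$.*

*Proof.* (a) A cutoff at height at least $j-1$ has $l$-th derivative $O(a_j^{-l})$. So the expression multiplying $\pi_k$ in $h_j$ has $l$-th derivative $O(\tau\sigma_ja_j^{-l})$.

The weight $\pi_k$ is a product with one factor per level above $k$. The product rule distributes $l$ derivatives among the levels in at most $m^l$ ways. Fix one way and sum the norm bounds over all nodes of height $j$, working from the bottom up. The two branches at an undifferentiated level sum to one. Those at a level differentiated $l'$ times contribute $O(a_j^{-l'})$. Thus $\sum_{j(k)=j}\|\nabla^l\pi_k\|=O(\tau^la_j^{-l})$, and (a) follows. Truncation does not affect the argument.

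(b) Near $x$ we have $\chi_k=\alpha_k=0$ for all $k>i$. It suffices to show that, for $k\ge2$, the coefficient of $\omega_k$ contains the factor $\chi_{k-1}$. If $k$ is internal, then $k-1=k_+$. If $k$ is a leaf, it is the first leaf in the right subtree of some node $k'$. Then $k-1=k'_-$, and $\pi_k$ contains $\chi_{k'_-}$.

(c) Since $E_j=2E_{j-1}+2\sigma_j$, induction gives $0\le f_k\le E_{j(k)}$. So $h$ is nondecreasing in each $\chi_k,\alpha_k,\omega_k$, and hence nonincreasing in each $s_k$. The radial derivative of $s_k$ is nonnegative because $\langle y-q_k,y\rangle\ge0$ when $\|y\|\ge1$.

(d) Walk down from the root, maintaining $\pi_k=1$ and $\chi_k<1$:

- If $k$ is a leaf, or if $\chi_{k_-}=\chi_{k_+}=1$, select $k$.
- If $0<\chi_{k_-}<1$, select $k_-$.
- If $\chi_{k_-}=0$, move to $k_-$.
- If $\chi_{k_-}=1$ and $\chi_{k_+}<1$, move to $k_+$.

Let $k^*$ be the selected node and $j$ its height. All contributions to $\partial h/\partial s_{k^*}$ are nonpositive. In the first case the $\omega$ term contributes $-\Omega(\sigma_j)$, because $s_{k^*}\le4$. In the second case the $\alpha$ term does, because $s_{k^*}<1/8$.

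If $k^*$ is the root, no other node uses its block. Otherwise its parent has weight one. Every other node $k$ using that block then has a parent of weight zero, so $\partial h/\partial s_k=0$. Finally, $\chi_{k^*}<1$ implies $\|\nabla s_{k^*}\|\ge1/(2a_j)$. ∎

### C.3 The coreset instance

Split the samples into a set $I$ of size $K$ and a set $J$ of size $4K$. Split $I$ into $P+1$ groups, each of size at least $n/(10(P+1))$, and regard $J$ as one further group. Let $w_0=\mathbf 1_I/K$.

Let the columns of $U\in\mathbb R^{n\times P}$ be an orthonormal basis of the vectors that are constant on groups, vanish on $J$ and sum to zero. Each row of $U$ has norm at most $\sqrt{10(P+1)/n}$. Let $\Pi$ be the orthogonal projection that subtracts group means.

Put $b=12\sqrt{P+1}$, $c=\sqrt{\lambda/(n\kappa)}$ and $t=\sum_{i\in J}w_i$. Define the linear map

$$\Gamma w=\xi=(x,\nu,\zeta)=\Big(\frac{U^\top w}b,\ ct,\ \frac{\Pi w}{4\sqrt n}\Big).$$

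Its columns $\gamma_i$ have norm at most $1/(2\sqrt n)$, and $\bar\xi:=\Gamma u=(0,4c/5,0)$. Define $\Psi=\Psi_0+\Psi_1$ by

$$\Psi_0(\xi)=\frac\kappa4\|\xi\|^2-\frac{5\kappa}{4A_0}\cdot5b\epsilon\,\nu\sum_{\text{blocks }y\text{ of }x}\sqrt{a_0^2+\|y\|^2+\nu^2},$$

$$\Psi_1(\xi)=\frac{5\kappa}{4A_0}\sum_{j=0}^ma_j\sin(\nu/a_j)\,h_j(x).$$

The function $\nu\sqrt{a_0^2+\|y\|^2+\nu^2}$ has second derivative $O(1)$ and third derivative $O(1/a_0)$. By Lemma 1(a), the $j$-th summand in $\Psi_1$ has $l$-th derivative $O(\tau^{l+1}\sigma_ja_j^{1-l})$. Together with (12), this gives, everywhere,

$$\Big\|\nabla^2\Psi_0-\frac\kappa2\mathrm{Id}\Big\|+\|\nabla^2\Psi_1\|=o(\kappa),\qquad\|\nabla^3\Psi\|=o(\kappa^3),\qquad\|\nabla\Psi_1\|=o(\kappa a_m).\tag{13}$$

The same bounds hold for the truncations. With $\Psi^*$ the convex conjugate of $\Psi$, set

$$\ell_i(\theta)=\Psi^*(\theta)-\langle\gamma_i,\theta\rangle.$$

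**The assumptions hold.** The Hessian of $\Psi^*$ at $\nabla\Psi(\xi)$ is $\nabla^2\Psi(\xi)^{-1}$. By (13), its eigenvalues lie in $[1/\kappa,4/\kappa]$ and its Lipschitz constant is at most $(4/\kappa)^3o(\kappa^3)\le1$. The maps $\nabla\ell$ and $G$ have Lipschitz constants at most $4n/\kappa\le1$.

We have $\theta^*(w)=\nabla\Psi(\Gamma w)$, so the columns of $G_w$ are $\Gamma w-\gamma_i$. They have norm at most $n^{-1/2}$. Hence $\|G_w\|\le1$ and $\|\nabla\ell(\theta^*(w))\|\le\sqrt n$.

**The objective.** As a function of $\xi=\Gamma w$, we have $F=n[\langle\xi-\bar\xi,\nabla\Psi(\xi)\rangle-\Psi(\xi)]$. Taylor's theorem and differentiation give

$$F(w)-F(u)=(1+o(1))\frac{n\kappa}4\|\xi-\bar\xi\|^2,\qquad\nabla_\xi F=n\nabla^2\Psi(\xi)(\xi-\bar\xi).\tag{14}$$

Since $nc=A_0/\kappa$, on the hyperplane $\nu=0$ we have exactly

$$F=\frac{n\kappa}4\big(\|x\|^2+\|\zeta\|^2\big)-h(x)+5b\epsilon\sum_{\text{blocks }y}\sqrt{a_0^2+\|y\|^2}.\tag{15}$$

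Also $|T-\mathrm{top}_K|\le\delta\sqrt{Kn}=o(1)$. Therefore

$$\phi(w_0)-F(u)=\lambda\big(-\tfrac{21}{25}+o(1)\big),\qquad\phi(u)-F(u)=\lambda\big(-\tfrac15+o(1)\big),\tag{16}$$

and in particular $\phi(w_0)<\phi(u)$.

### C.4 Every solution reveals the last code

**Lemma 2.** *If $\hat w$ solves (3), then $\sqrt{s_N(U^\top\hat w/b)}\le1/2$.*

*Proof.* Gaussian integration by parts gives $\nabla^2T=\delta^{-1}\mathbb E[\nabla\mathrm{top}_K(w+\delta z)z^\top]$, which has norm at most $\sqrt K/\delta$. By Proposition 1(c), $\nabla\phi$ is then Lipschitz with constant at most

$$3\kappa^2(1+\sqrt n\kappa)+\sqrt K/\delta\le4\sqrt n\kappa^3\le1/\beta.$$

Let $w=\mathcal P_\Delta(\hat w-\beta\nabla\phi(\hat w))$. Then $\|w-\hat w\|\le\beta\epsilon$, and the descent lemma gives $\phi(w)\le\phi(w_0)$. The projection inequality gives

$$\langle\nabla\phi(w),y\rangle\ge-2\epsilon\|y\|\quad\text{for every direction }y\text{ feasible at }w.\tag{17}$$

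*Step 1: the weights in a group are nearly equal.* Suppose $i,i'$ share a group and $w_i>w_{i'}$. The direction $e_{i'}-e_i$ is feasible and changes only $\zeta$. By (14), the derivative of $F$ along it is $-\kappa(w_i-w_{i'})/32$. The regularizer contributes at most $\lambda$. So (17) gives $w_i-w_{i'}\le64/\kappa$, and $\|\Pi w\|_\infty=o(1/n)$.

*Step 2: the top set is $I$.* We have $F(w)-F(u)\le F(w_0)-F(u)+\lambda\le2\lambda$. By (14), $\|\xi-\bar\xi\|\le3c$. The row bound on $U$ and $\kappa\ge B^2$ give

$$\|UU^\top w\|_\infty=O\big(\tau^2/(n\sqrt\kappa)\big)=o(1/n).$$

Now decompose

$$w=\frac{1-t}K\mathbf 1_I+\frac t{4K}\mathbf 1_J+UU^\top w+\Pi w.$$

It follows that $T(w)=\max\{1-t,t/4\}+o(1)$. By (14), (16) and $\phi(w)\le\phi(w_0)$,

$$\tfrac14\big(t-\tfrac45\big)^2-\max\{1-t,t/4\}\le-\tfrac{21}{25}+o(1).$$

For $t\ge4/5$ the left side is at least $-1/4$, which is impossible. For $t<4/5$ it equals $-21/25+3t/5+t^2/4$. Hence $t=o(1)$.

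Every weight in $I$ therefore exceeds every weight in $J$ by at least $1/n=B\delta$. A Gaussian tail bound and a union bound give

$$\|p(w)-\mathbf 1_I\|\le n^{5/2}e^{-B^2/4}\le\epsilon.\tag{18}$$

*Step 3: $t=0$.* Otherwise let $i$ carry the largest weight in $J$, and consider the feasible direction $w_0-e_i$. It leaves $x$ unchanged. By (14), its $\nu$ component contributes at most $2\lambda/5+o(\lambda)$ to the derivative of $\phi$. Its $\zeta$ component contributes $-\kappa(\Pi w)_i/32\le0$. By (18), the regularizer contributes $-\lambda+o(\lambda)$. Since $\epsilon=o(\lambda)$, this contradicts (17).

*Step 4: the chain is complete.* We now have $\nu=0$, and all directions in the range of $U$ are feasible. They change only $x$ and are orthogonal to $\mathbf 1_I$. So (17) and (18) give $\|\nabla_xF\|\le3b\epsilon$.

Suppose a block of height $j$ had norm at least $a_j$. By (15) and Lemma 1(c), the radial derivative of $F$ in that block would be at least $5b\epsilon/\sqrt2>3b\epsilon$. So every block of height $j$ has norm below $a_j$. By (15) and (12), the gradient of $h$ in such a block has norm at most

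$$n\kappa a_j+8b\epsilon=o(\sigma_j/a_j).$$

Lemma 1(d) now forces $\sqrt{s_N(x)}\le1/4$. Finally, $a_0\ge B^3\epsilon/\kappa^3\ge4\beta\epsilon$. Passing from $w$ to $\hat w$ thus changes $\sqrt{s_N}$ by at most $1/4$. ∎

### C.5 Counting queries

Fix the algorithm's random seed. For a query $\theta$, the point $\xi^*=\nabla\Psi^*(\theta)$ is the fixed point of

$$\xi\longmapsto\nabla\Psi_0^*\big(\theta-\nabla\Psi_1(\xi)\big).\tag{19}$$

By (13), this map is a $1/2$-contraction, and $\nabla\Psi_0^*(\theta)$ is within $a_m\le2^ma_0$ of $\xi^*$. Starting there, $m+2$ iterations reach a point within $a_0/4$ of $\xi^*$. Note that $\Psi_0$ does not depend on the codes.

We define a simulated run. Each query generates $m+3$ *probes*: the starting point $\nabla\Psi_0^*(\theta)$ and $m+2$ iterates. Number the probes $i=0,1,\dots$ across all queries.

- When applying (19) to probe $i$, use $\Psi_1^{(i+1)}$ in place of $\Psi_1$.
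- If $i$ is the last probe of a query, answer that query using the losses built from $\Psi_0+\Psi_1^{(i+1)}$.
- Treat $\Gamma\hat w$, for the output $\hat w$, as one final probe.

By construction, probe $i$ depends only on $q_1,\dots,q_i$. By (11), the query budget in Theorem 2 is at most $2^m/(m+3)$. So every probe has index less than $N$.

For a fixed vector $y$, the inequality $\|y-q_k\|\le3/4$ implies $y\ne0$ and $\langle y/\|y\|,q_k\rangle\ge1/2$. By Hoeffding's inequality this has probability at most $e^{-d/8}$. Hence, with probability at least

$$1-N^2e^{-d/8}\ge1-(4/e^2)^{m+1}\ge3/4,$$

every probe $i$ satisfies $\sqrt{s_k}>3/4$ for all $k>i$.

On this event, Lemma 1(b) shows that $\Psi_1=\Psi_1^{(i+1)}$ near every point within $a_0/4$ of probe $i$. The simulated iterates are therefore the true iterates of (19). The last probe of each query is within $a_0/4$ of $\xi^*$, so the true and truncated versions of $\Psi$ agree near $\xi^*$. Their conjugates then agree near $\theta$, and the simulated answer is correct.

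On this event the simulated run is thus the real run. Its output has $\sqrt{s_N}>3/4$, so by Lemma 2 it does not solve (3). Averaging over the seed, some fixed choice of codes gives success probability at most $1/4$. ∎

## D Assumptions and Properties

The losses are twice continuously differentiable, and matrix and tensor norms are operator norms. The following conditions hold for all $w\in\Delta$.

**Assumption 1.** $H(\theta,w)\succeq\mu\,\mathrm{Id}$ for all $\theta$.

**Assumption 2.** $H(\theta,w)\preceq L\,\mathrm{Id}$ for all $\theta$, and $\nabla\ell$ is $L$-Lipschitz. Moreover, $\|G_w\|\le L$ and $\|\nabla\ell(\theta^*(w))\|\le M$.

**Assumption 3.** $G(\cdot)$ and $H(\cdot,w)$ are $\rho$-Lipschitz.

These are the conditions used in the analysis of [1], with one relaxation: we bound $G$ only at lower-level solutions. A bound on the whole space would contradict strong convexity. Since $\ell$ is $n\mu$-strongly convex, $n\le\kappa$. Since $\nabla\ell=G\mathbf 1$, one may always take $M=\sqrt nL$.

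**Proposition 1.** *For $w,w'\in\Delta$ and any $y$:*

(a) *$\|S(w)\|\le\kappa$ and $\|S(w')-S(w)\|\le L_S\|w'-w\|$.*

(b) *$\|e(w',y)-e(w,y)\|\le2\kappa(L+\rho\|y\|)\|w'-w\|$, and $e(w,y)=H_w(v(w)-y)$.*

(c) *$\|\nabla F(w')-\nabla F(w)\|\le3\kappa^2(L+\rho\|v(w)\|)\|w'-w\|$.*

*Proof.* The bound $\|S\|\le\kappa$ is immediate, so $\theta^*$ is $\kappa$-Lipschitz. The matrix $H(\theta,w')-H(\theta,w)$ is the derivative of $\theta\mapsto G(\theta)(w'-w)$, so its norm is at most $\rho\|w'-w\|$. Consequently $G_w$, $H_w$ and $\nabla\ell(\theta^*(w))$ are Lipschitz in $w$ with constants $\rho\kappa$, $2\rho\kappa$ and $L\kappa$. This proves (b).

Part (a) follows from

$$S(w')-S(w)=-H_{w'}^{-1}\big[G_{w'}-G_w+(H_{w'}-H_w)S(w)\big].$$

Taking $y=v(w)$ in (b) gives $\|v(w')-v(w)\|\le2\kappa\mu^{-1}(L+\rho\|v(w)\|)\|w'-w\|$. Part (c) then follows from

$$\nabla F(w')-\nabla F(w)=-G_{w'}^\top(v(w')-v(w))-(G_{w'}-G_w)^\top v(w).\qquad∎$$

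**Proposition 2.** *For any $\delta\ge0$ and $0<\eta\le1/2$, all entries of $p(w)$ can be computed to within $\eta$ using $O(n^3K\log^{3/2}(1/\eta))$ arithmetic operations and evaluations of the normal density and distribution function.*

*Proof.* For $\delta=0$, sort $w$. For $\delta>0$, let $\psi$ be the standard normal density. Conditioning on $z_i=t$ gives $p_i(w)=\int\psi(t)Q_i(t)\,dt$. Here $Q_i(t)$ is the probability that at most $K-1$ of $n-1$ independent events occur, where event $k\ne i$ has probability

$$b_k(t)=\int_{t+(w_i-w_k)/\delta}^\infty\psi.$$

The recursion on the number of events that occur evaluates $Q_i(t)$ in $O(nK)$ operations.

The integrand extends to an entire function. For $|y|\le1/n$ we have $|\psi(t+\mathrm iy)|\le e^{1/2}\psi(t)\le1$, and hence $|b_k(t+\mathrm iy)-b_k(t)|\le1/n$. In this strip,

$$|Q_i|\le\prod_{k\ne i}\big(|b_k|+|1-b_k|\big)\le(1+2/n)^n\le e^2.$$

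We apply [22, Theorem 5.1]. Suppose a function is analytic in the strip $|\mathrm{Im}\,t|<a$, tends to zero uniformly at infinity there, and has absolute integral at most $M_0$ on each horizontal line. Then the trapezoidal rule with spacing $s$ has error at most $2M_0/(e^{2\pi a/s}-1)$.

Here $a=1/n$ and $M_0=e^{5/2}$, so a spacing of order $1/(n\log(1/\eta))$ gives error at most $\eta/2$. On the real line $0\le Q_i\le1$, so discarding nodes beyond $O(\sqrt{\log(1/\eta)})$ adds at most $\eta/2$. This leaves $O(n\log^{3/2}(1/\eta))$ nodes for each of the $n$ entries. ∎
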